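# A RENORMING OF UMD SPACES WITH QUASI-SYMMETRIC BREGMAN DISTANCE, AND INERTIAL SCHEMES WITH A CONSTANT PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every UMD Banach space has an equivalent norm, arbitrarily close to the given one, whose Bregman distance is symmetric up to a constant factor. If the given norm is $p$-uniformly convex, the new norm can be taken to be so too. The result follows from a renorming characterization of UMD spaces, in which all sufficiently small martingale transforms that keep the starting point become contractions. For a uniformly convex and uniformly smooth norm, quasi-symmetry is exactly the condition under which some constant positive inertial parameter keeps all sequences of inertial Bregman projections onto closed convex sets with a common point bounded. Under quasi-symmetry and the usual Bregman–Lipschitz, semicontinuity and demiclosedness assumptions, we also obtain strong convergence of a Halpern subgradient extragradient scheme with a small constant inertial parameter.

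**Keywords.** Bregman distance; Equilibrium problem; Inertial method; Renorming; UMD space.

**2020 Mathematics Subject Classification.** 46B03, 46B09, 47J25, 65K15.

## 1. INTRODUCTION

Let $C$ be a nonempty closed convex subset of a real Banach space $E$. The equilibrium problem for a bifunction $f$ asks for $x^*\in C$ with

$$f(x^*,y)\ge 0,\quad \forall\, y\in C. \tag{1.1}$$

Its solution set is written $\mathrm{EP}(f)$. Korpelevich's extragradient method [12] was adapted to (1.1) by Quoc, Muu and Nguyen [19], and Hieu [8] gave a strongly convergent Halpern version in Hilbert spaces. Outside Hilbert spaces, such methods use the duality mapping $J=\nabla(\frac1p\|\cdot\|^p)$ and the Bregman distance

$$\Delta(x,y)=\tfrac1p\|x\|^p-\tfrac1p\|y\|^p-\langle Jy,x-y\rangle .$$

Recently, Mewomo, Godwin and Alakoya [16] studied an inertial Halpern subgradient extragradient scheme in $p$-uniformly convex and uniformly smooth spaces. Two features of their work motivate ours.

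First, their inertial term is made to vanish by the rule $\theta_n\|x_n-x_{n-1}\|\le\varepsilon_n$. In Hilbert spaces, Alvarez and Attouch [1] showed that the proximal point method tolerates any constant parameter $\theta\in[0,\frac13)$ with no such rule. One would like to know which Banach spaces admit the corresponding step

$$Jw_n=Jx_n+\theta\,(Jx_n-Jx_{n-1}),\qquad \theta>0\text{ fixed}. \tag{1.2}$$

Second, condition (A2) of [16] contains the term $\Delta(y,z)$, whereas the step-size estimate in [16, Lemma 4.1] uses $\Delta(z,y)$. The two are interchangeable when $\Delta$ is *quasi-symmetric*, that is, when

$$\Delta(x,y)\le K\Delta(y,x),\quad\forall\,x,y\in E. \tag{1.3}$$

Condition (1.3) is known under several names. It is the positivity of the symmetry coefficient of Bauschke, Bolte and Teboulle [2], and it is closely related to the engulfing property of convex functions [5]. Ganichev and Kalton [6, 7] studied it for norms, through tame convex functions and their property $(\Gamma)$. They established $(\Gamma)$ for subspaces of quotients of $L^p$, for Schatten classes, and for lattices with nontrivial convexity and concavity with constants one. These results rest on the particular structure of the spaces. Uniform convexity and uniform smoothness do not imply (1.3), even in the plane (Example 6.1).

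In this paper, we show that (1.3) can be achieved by renorming in every space with unconditional martingale differences (UMD space). This class contains the $L^p$, Sobolev and noncommutative $L^p$ spaces for $1<p<\infty$, and it is the standard setting of vector-valued analysis [9]. Our results are as follows.

**(i)** A Banach space is UMD if and only if there are $\delta>0$ and an equivalent norm such that

$$\mathbb E\Big\|x+\delta\sum_l s_lh_l\Big\|^p\le \mathbb E\Big\|x+\sum_l h_l\Big\|^p$$

for all $x\in E$, all simple martingale difference sequences $(h_l)$ and all $s_l\in[-1,1]$. This norm satisfies (1.3). It can be chosen arbitrarily close to the given norm, and $p$-uniform convexity can be retained (Theorem 3.1).

**(ii)** An arbitrary Banach space has an equivalent norm satisfying (1.3) if and only if, for some fixed amount of over-relaxation, all products of over-relaxed conditional expectations are uniformly bounded on $L^p([0,1];E)$ (Theorem 3.2).

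**(iii)** Let the norm be uniformly convex and uniformly smooth. If (1.3) holds and $\theta$ is small, then Bregman projections onto closed convex sets with a common point, combined with (1.2), always give a bounded sequence. If (1.3) fails, then for every $\theta\in(0,1)$ some such sequence is unbounded (Theorem 5.1).

**(iv)** Under (1.3) and Assumption 4.1, the scheme of [16], with its inertial step replaced by (1.2) for a small constant $\theta$, converges strongly (Theorem 5.2).

The main result is (i). To our knowledge, it was not known that every UMD space can be renormed to have $(\Gamma)$. The closest general results are Pisier's renorming of superreflexive spaces [18], which controls the modulus of convexity or of smoothness, and Burkholder's characterization of UMD spaces [4], which uses a biconvex function of two variables.

To prove (i), we show that any obstruction to the norm produces a Markov chain whose displacement is a backward martingale plus a small forward martingale. The UMD property allows the second to be absorbed by the first. The joint use of forward and backward martingales goes back to Lyons and Zheng [13] and, in Banach spaces, to Naor, Peres, Schramm and Sheffield [17].

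Section 2 collects the preliminary facts, and Section 3 contains the renorming theorems. The algorithm is stated in Section 4 and analyzed in Section 5. Section 6 gives examples, and Section 7 concludes.

## 2. PRELIMINARIES

Throughout, $1<p<\infty$, $\frac1p+\frac1q=1$ and $g=\frac1p\|\cdot\|^p$. Weak convergence is denoted by $\rightharpoonup$. For a smooth norm we have the three point identity

$$\Delta(z,x)+\Delta(x,y)-\Delta(z,y)=\langle Jy-Jx,z-x\rangle. \tag{2.1}$$

The following facts are standard when $E$ is uniformly convex and uniformly smooth [20]. The map $J$ is a bijection, $J^{-1}$ is the duality mapping of $E^*$ with exponent $q$, and both are uniformly continuous on bounded sets. The Bregman distance $\Delta^*$ of $E^*$ satisfies

$$\Delta^*(Jx,Jy)=\Delta(y,x). \tag{2.2}$$

For bounded sequences, $\Delta(x_n,y_n)\to0$ is equivalent to $\|x_n-y_n\|\to0$. The Bregman projection $\Pi_Cx=\arg\min_{z\in C}\Delta(z,x)$ is the point of $C$ characterized by

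$$\langle Jx-J\Pi_Cx,\,z-\Pi_Cx\rangle\le0,\quad\forall\,z\in C. \tag{2.3}$$

A random vector is *simple* if it takes finitely many values. We write $\|\xi\|_p=(\mathbb E\|\xi\|^p)^{1/p}$. Martingale difference sequences are finite and simple, and their first term has mean zero.

**Definition 2.1** (see [9, Chapter 4]). The space $E$ is *UMD* if there is $\beta\ge1$ such that

$$\Big\|\sum_l s_lh_l\Big\|_p\le\beta\Big\|\sum_lh_l\Big\|_p \tag{2.4}$$

for all $E$-valued martingale difference sequences $(h_l)$ and all numbers $s_l\in[-1,1]$. This property does not depend on $p$.

**Definition 2.2.** A norm is *$K$-quasi-symmetric*, where $K\geq 1$, if it is smooth and satisfies (1.3). It is *quasi-symmetric* if this holds for some $K$.

The next two lemmas are essentially known; compare [5, 7]. We prove them in the form needed here.

**Lemma 2.1.** *Let the norm be $K$-quasi-symmetric. There are $R,L\ge1$, depending only on $K$, such that the following hold for all $x,y,z,d\in E$ and $t\in[0,1]$.*

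*(i) $t^{1+K}\Delta(x+d,x)\le\Delta(x+td,x)\le t^{1+1/K}\Delta(x+d,x)$.*

*(ii) $\Delta(x-td,x)\le Rt\,\Delta(x+d,x)$.*

*(iii) $\Delta(x,z)\le L(\Delta(x,y)+\Delta(y,z))$. This remains true if the arguments are interchanged in any of the three terms.*

*(iv) $E$ is uniformly convex and uniformly smooth, and (i)–(iii) also hold for $\Delta^*$.*

*Proof.* (i) For $\psi(t)=\Delta(x+td,x)$ we have $t\psi'(t)=\psi(t)+\Delta(x,x+td)$. Hence $(1+1/K)\psi\le t\psi'\le(1+K)\psi$, and (i) follows by integration.

(ii) The quantity $\Delta(a,b)+\Delta(b,a)=\langle Ja-Jb,a-b\rangle$ does not decrease when the segment $[a,b]$ is enlarged. Together with (i), this gives

$$\Delta(x-d,x)\le(1+K)\Delta(x-d,x+d)\le(1+K)2^{1+K}\Delta(x,x+d).$$

Take $R=K(1+K)2^{1+K}$ and use the convexity of $\Delta(\cdot,x)$.

(iii) Let $c=(x+z)/2$. By (2.1), (1.3) and (i),

$$\Delta(x,y)+\Delta(z,y)=2\Delta(c,y)+\Delta(x,c)+\Delta(z,c)\ge\frac{\Delta(c,z)}K\ge\frac{\Delta(x,z)}{K2^{1+K}}.$$

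Thus $L=K^32^{1+K}$ covers all orders of the arguments.

(iv) For unit vectors $x,d$, part (i) gives

$$\|x+td\|+\|x-td\|-2\le\Delta(x+td,x)+\Delta(x-td,x)=O(t^{1+1/K})$$

uniformly. So $E$ is uniformly smooth.

Choose $r\ge1$ such that $\Delta(c+e,c)\ge1$ whenever $\|c\|\le1$ and $\|e\|=r$. If $c\pm d$ are unit vectors, then (i) gives

$$\tfrac2p(1-\|c\|^p)=\Delta(c+d,c)+\Delta(c-d,c)\ge(\|d\|/r)^{1+K}.$$

So $E$ is uniformly convex. Finally, (2.2) shows that $\Delta^*$ satisfies (1.3). □

**Lemma 2.2.** *The following properties of a norm are equivalent.*

*(a) It is quasi-symmetric.*

*(b) For some $\delta\in(0,1]$, $\|x-\delta\xi\|_p\le\|x+\xi\|_p$ for all $x\in E$ and all simple $\xi$ with mean zero.*

*(c) It is smooth and, for some $\delta\in(0,1]$, $\Delta(x-\delta d,x)\le\Delta(x+d,x)$ for all $x,d\in E$.*

*(d) It is smooth and, for some $\delta\in(0,1]$, $\|x-\delta d\|\le\|x+d\|$ whenever $\langle Jx,d\rangle=0$.*

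*Moreover, (b) implies (1.3) with $K=9/\delta^2$. By (d), quasi-symmetry does not depend on $p$.*

*Proof.* Lemma 2.1(ii) gives (a)⇒(c), and (c)⇒(d) is immediate. The implication (c)⇒(b) follows from $\mathbb Eg(x+\xi)=g(x)+\mathbb E\Delta(x+\xi,x)$.

(b)⇒(c). Let $\psi(s)=g(x+sd)$, and let $s$ be a point at which $\psi$ is differentiable. Apply (b) at $x+sd$, with $\xi=hd$ with probability $t$ and $\xi=-thd/(1-t)$ otherwise. Subtracting $\psi(s)$ from both expected values of $g$, dividing by $t$ and letting $t\downarrow0$ gives

$$\psi(s-\delta h)-\psi(s)+\delta h\psi'(s)\le\psi(s+h)-\psi(s)-h\psi'(s). \tag{2.5}$$

Let $s\downarrow0$ through such points, then divide by $h>0$ and let $h\downarrow0$. We get $\delta(\psi'_+(0)-\psi'_-(0))\le0$. Hence $g$ is Gâteaux differentiable, and (2.5) with $s=0$, $h=1$ is (c).

(c)⇒(a). Put $\psi(t)=\Delta(y+t(x-y),y)$ and $s=\delta/(2+\delta)$, so that $s-\delta(1-s)=-s$. The function $\psi$ is convex and nonnegative, and $\psi(0)=0$. Applying (c) at $y+s(x-y)$, we obtain

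$$s\psi'(s)\le\psi(-s)-\psi(s)+2s\psi'(s)\le\psi(1)-\psi(s)-(1-s)\psi'(s)\le(1-s)(\psi'(1)-\psi'(s)).$$

Thus $\psi'(s)\le(1-s)\psi'(1)$, and so

$$\psi(1)\le s\psi'(s)+(1-s)\psi'(1)\le(1-s^2)\psi'(1).$$

Consequently $\Delta(y,x)=\psi'(1)-\psi(1)\ge s^2\psi'(1)\ge s^2\Delta(x,y)$, and $s\ge\delta/3$.

(d)⇒(c). On the real line, the ratio $\Delta(s,t)/\Delta(t,s)$ is homogeneous of degree zero, is continuous off the diagonal, and tends to $1$ at nonzero diagonal points. It is therefore bounded, so (c) holds on $\mathbb R$ with some $\delta_1\in(0,1]$.

The case $x=0$ of (c) is trivial. For $x\ne0$, write $d=ax+d_0$ with $\langle Jx,d_0\rangle=0$, and consider the convex set

$$B=\{e:\Delta(x+e,x)\le\Delta(x+d,x)\}.$$

It contains $0$ and $d$. It contains $ax$, because $\|x+d\|\ge|1+a|\|x\|$, and hence it contains $-\delta_1ax$. A convex combination of $d$ and $-\delta_1ax$ gives $\delta_2d_0\in B$, where $\delta_2=\delta_1/(1+\delta_1)$. By (d), $-\delta\delta_2d_0\in B$. Also $-\delta\delta_2ax\in B$, since $\delta\delta_2\le\delta_1$. The midpoint of these two vectors is $-\frac12\delta\delta_2d$, which proves (c). □

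The following decoupling inequality is due to Hitczenko and McConnell; see [15] and [9, Section 4.4]. We recall its short proof.

**Lemma 2.3.** *Let $E$ satisfy (2.4), and let $\mathcal A_1\subset\dots\subset\mathcal A_N$ be $\sigma$-algebras. Let $d_k,e_k$ be simple random vectors which are $\mathcal A_{k+1}$-measurable for $k<N$. Suppose that, conditionally on $\mathcal A_k$, the vectors $d_k$ and $e_k$ are independent, identically distributed and of mean zero. Then $\|\sum d_k\|_p\le\beta\|\sum e_k\|_p$.*

*Proof.* By exchangeability, $\mathbb E[d_k-e_k\mid\mathcal A_k,\,d_k+e_k]=0$. Hence

$$\tfrac12(e_1+d_1),\ \tfrac12(e_1-d_1),\ \tfrac12(e_2+d_2),\ \tfrac12(e_2-d_2),\ \dots$$

is a martingale difference sequence with sum $\sum e_k$. Changing every second sign gives $\sum d_k$. □

**Lemma 2.4** ([18]). *If $E$ is $p$-uniformly convex, there is $C_0$ such that $\sum\|h_l\|_p^p\le C_0^p\|\sum h_l\|_p^p$ for all martingale difference sequences.*

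**Lemma 2.5** ([10]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-\alpha_n)a_n+\alpha_nd_n$, where $\alpha_n\in(0,1)$ and $\sum\alpha_n=\infty$. Suppose that $\limsup_k d_{n_k}\le0$ for every subsequence with $\liminf_k(a_{n_k+1}-a_{n_k})\ge0$. Then $a_n\to0$.*

## 3. THE RENORMING THEOREM

All measures on $E$ in this section are nonnegative and finitely supported. Put $M(\nu)=\int\|x\|^p\,d\nu(x)$.

A *move* is a triple $(\pi,\pi',c)$ consisting of two probability measures and a number $c\ge0$, its cost. A family $\mathcal M$ of moves is *homogeneous* if, for every $t\ne0$, it is closed under pushing both measures forward by $x\mapsto tx$ and multiplying the cost by $|t|^p$. A *chain* is a sequence of measures $\nu_0,\dots,\nu_N$ such that

$$\nu_{k-1}=\lambda_k+a_k\pi_k,\qquad \nu_k=\lambda_k+a_k\pi_k', \tag{3.1}$$

where $\lambda_k$ is a measure, $a_k\ge0$ and $(\pi_k,\pi_k',c_k)\in\mathcal M$. Total mass is constant along a chain.

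**Lemma 3.1.** *Let $\mathcal M$ be homogeneous and let $B\ge1$. Suppose that every chain of probability measures satisfies*

$$M(\nu_N)+\sum_ka_kc_k\le B\,M(\nu_0). \tag{3.2}$$

*Then there is $G:E\to\mathbb R$ such that $G(tx)=|t|^pG(x)$, $\|x\|^p\le G(x)\le B\|x\|^p$, and*

$$\int G\,d\pi'+c\le\int G\,d\pi,\quad\forall\,(\pi,\pi',c)\in\mathcal M. \tag{3.3}$$

*Proof.* By scaling the mass, (3.2) holds for all chains. The set

$$\mathcal B=\prod_{x\in E}\big[\|x\|^p,B\|x\|^p\big]$$

is compact and convex in the product topology. Each move defines a closed convex constraint (3.3) on it.

Suppose that finitely many moves $(\pi_i,\pi_i',c_i)$ give inconsistent constraints. The image of $\mathcal B$ under $G\mapsto(\int G\,d(\pi_i-\pi'_i)-c_i)_i$ is then a compact convex set that misses the nonnegative orthant. By separation, there are $a_i\ge0$ such that

$$\int G\,d(P-P')<c,\quad\forall\,G\in\mathcal B,$$

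where $P=\sum a_i\pi_i$, $P'=\sum a_i\pi_i'$ and $c=\sum a_ic_i$. Write $P-P'=\alpha-\alpha'$, with measures $\alpha,\alpha'$ of disjoint supports. Taking $G(x)=B\|x\|^p$ on the support of $\alpha$ and $G(x)=\|x\|^p$ elsewhere, we get

$$B\,M(\alpha)<M(\alpha')+c. \tag{3.4}$$

Performing the moves one after another turns $P+n\alpha$ into

$$P'+n\alpha=P+\alpha'+(n-1)\alpha$$

at total cost $c$. Repeating this $n$ times gives a chain from $P+n\alpha$ to $P+n\alpha'$ of total cost $nc$. By (3.2),

$$M(P)+nM(\alpha')+nc\le B\,M(P)+nB\,M(\alpha).$$

For large $n$ this contradicts (3.4).

By compactness, the set of $G\in\mathcal B$ satisfying all of (3.3) is nonempty, compact and convex. It is invariant under the commuting continuous linear maps $G\mapsto|t|^{-p}G(t\,\cdot)$, $t\neq0$. The Markov–Kakutani theorem gives a common fixed point, which is the required function. □

The next lemma is the key estimate. Let $E$ satisfy (2.4), and fix

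$$\varepsilon\in(0,1],\qquad \delta=\frac{\varepsilon}{8\beta^3},\qquad \tau\ge0.$$

Let $\mathcal M_\tau$ be the homogeneous family of all moves

$$\big(\operatorname{law}(m+\xi),\ \operatorname{law}(m+\delta\xi'),\ \tau\|\xi\|_p^p\big),\qquad \xi=\sum_lh_l,\quad\xi'=\sum_ls_lh_l, \tag{3.5}$$

where $m\in E$, $(h_l)$ is a martingale difference sequence on $[0,1]$, and $s_l\in[-1,1]$.

**Lemma 3.2.** *The family $\mathcal M_0$ satisfies (3.2) with $B=(1+\varepsilon)^p$. If $E$ is $p$-uniformly convex, the same is true of $\mathcal M_\tau$ for some $\tau>0$.*

*Proof.* Let $\nu_0,\dots,\nu_N$ be a chain of probability measures. Each $\lambda_k$ in (3.1) is a combination of point masses, and leaving a point mass unchanged is a move (3.5) with $\xi=\xi'=0$. We may therefore write

$$\nu_{k-1}=\sum_{i\in\mathcal I_k}a_i\pi_i,\qquad\nu_k=\sum_{i\in\mathcal I_k}a_i\pi_i'.$$

Here the $\mathcal I_k$ are disjoint finite sets, the $a_i$ are positive with sum $1$ over each $\mathcal I_k$, and move $i$ has data $m_i,\xi_i,\xi_i'$.

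*Step 1. A Markov chain.* Define a Markov chain $Y_0,I_1,Y_1,\dots,I_N,Y_N$ by letting $Y_0$ have law $\nu_0$ and setting

$$\mathbb P(I_k=i\mid Y_{k-1}=y)=\frac{a_i\pi_i(y)}{\nu_{k-1}(y)},\qquad\mathbb P(Y_k=y\mid I_k=i)=\pi_i'(y),\qquad i\in\mathcal I_k.$$

By induction, $Y_k$ has law $\nu_k$, $\mathbb P(I_k=i)=a_i$, and the law of $Y_{k-1}$ given $I_k=i$ is $\pi_i$. Define $d_k,d_k'$ by

$$Y_{k-1}=m_{I_k}+d_k,\qquad Y_k=m_{I_k}+\delta d_k'.$$

The past and the future of the chain are conditionally independent given $I_k$. This has two consequences:

- Given $(Y_0,I_1,\dots,Y_{k-1},I_k)$, the vector $d_k'$ has the law of $\xi'_{I_k}$.
- Given $(I_k,Y_k,\dots,I_N,Y_N)$, the vector $d_k$ has the law of $\xi_{I_k}$.

Thus $(d_1',\dots,d_N')$ and $(d_N,\dots,d_1)$ are martingale difference sequences. With $S=\sum d_k$ and $S'=\sum d_k'$, we have

$$Y_N+S=Y_0+\delta S',\qquad\mathbb E[S\mid Y_N]=0. \tag{3.6}$$

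*Step 2. Comparison of the two martingales.* Let $\omega_1,\dots,\omega_N$ be independent uniform variables on $[0,1]$, independent of the chain. Put

$$e_k=\xi_{I_k}(\omega_k),\qquad e_k'=\xi'_{I_k}(\omega_k).$$

Lemma 2.3, applied with $\mathcal A_k=\sigma(Y_0,I_1,\dots,Y_{k-1},I_k,\omega_1,\dots,\omega_{k-1})$, gives

$$\|S'\|_p\le\beta\Big\|\sum e_k'\Big\|_p.$$

Apply the same lemma in the order $k=N,\dots,1$, with the $\sigma$-algebras $\sigma(I_k,Y_k,\dots,I_N,Y_N,\omega_{k+1},\dots,\omega_N)$ and with the roles of the two sequences exchanged. This gives

$$\Big\|\sum e_k\Big\|_p\le\beta\|S\|_p.$$

Now condition on the whole Markov chain. Each $e_k$ is then the sum of a fixed martingale difference sequence in the variable $\omega_k$. These $N$ sequences are independent, so their concatenation is a martingale difference sequence. The sum $\sum e_k'$ is its transform by fixed numbers in $[-1,1]$. Applying (2.4) and integrating over the chain, we get $\|\sum e'_k\|_p\le\beta\|\sum e_k\|_p$. Altogether,

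$$\|S'\|_p\le\beta^3\|S\|_p. \tag{3.7}$$

*Step 3. Absorption.* By Jensen's inequality, (3.6) and (3.7),

$$\|Y_N\|_p\le\|Y_N+S\|_p\le\|Y_0\|_p+\tfrac\varepsilon8\|S\|_p.$$

Hence $\|S\|_p\le\|Y_N+S\|_p+\|Y_N\|_p\le2\|Y_0\|_p+\frac\varepsilon4\|S\|_p$. It follows that

$$\|S\|_p\le4\|Y_0\|_p,\qquad\|Y_N\|_p\le(1+\tfrac\varepsilon2)\|Y_0\|_p.$$

This proves the assertion for $\tau=0$.

In general, the total cost of the chain is $\tau\sum\|d_k\|_p^p$. If $E$ is $p$-uniformly convex, Lemma 2.4 bounds it by $\tau(4C_0)^pM(\nu_0)$. It remains to choose $\tau>0$ with $(1+\frac\varepsilon2)^p+\tau(4C_0)^p\le(1+\varepsilon)^p$. □

We can now prove the main result.

**Theorem 3.1.** *Let $E$ be a UMD space, let $1<p<\infty$, and let $\beta$ be as in (2.4). For $\varepsilon\in(0,1]$, put $\delta=\varepsilon/(8\beta^3)$. There is a norm $\|\cdot\|_\circ$ on $E$ with $\|x\|\le\|x\|_\circ\le(1+\varepsilon)\|x\|$ and with the following properties.*

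*(i) For all $x\in E$, all martingale difference sequences $(h_l)$ and all $s_l\in[-1,1]$,*

$$\mathbb E\Big\|x+\delta\sum_ls_lh_l\Big\|_\circ^p\le\mathbb E\Big\|x+\sum_lh_l\Big\|_\circ^p. \tag{3.8}$$

*(ii) The norm $\|\cdot\|_\circ$ is uniformly convex and uniformly smooth, and its Bregman distance satisfies*

$$\Delta_\circ(x,y)\le576\,\beta^6\varepsilon^{-2}\,\Delta_\circ(y,x),\quad\forall\,x,y\in E.$$

*(iii) If $\|\cdot\|$ is $p$-uniformly convex, then so is $\|\cdot\|_\circ$.*

*Conversely, a Banach space with an equivalent norm satisfying (3.8) for some $\delta>0$ is UMD.*

*Proof.* Apply Lemmas 3.1 and 3.2 to obtain $G$, taking $\tau>0$ in the $p$-uniformly convex case and $\tau=0$ otherwise. The moves with $\xi'=0$ give

$$G(m)+\tau\|\xi\|_p^p\le\mathbb EG(m+\xi) \tag{3.9}$$

for every simple $\xi$ with mean zero. In particular, $G$ is convex. Therefore $\|\cdot\|_\circ=G^{1/p}$ is the Minkowski functional of the symmetric convex set $\{G\le1\}$, and it is a norm with the stated bounds.

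Part (i) follows from (3.3). The case of one difference with $s_1=-1$ is property (b) of Lemma 2.2. Hence (ii) follows from Lemmas 2.2 and 2.1(iv).

For (iii), let $\|x\|_\circ=\|y\|_\circ=1$. Use (3.9) with $m=(x+y)/2$ and with $\xi=\pm(x-y)/2$, each sign having probability $\frac12$. Then

$$\Big\|\frac{x+y}2\Big\|_\circ^p\le1-\tau4^{-p}\|x-y\|_\circ^p,$$

which gives a modulus of convexity of power type $p$.

The converse follows by taking $x=0$ in (3.8). □

For $x\ne0$ in a smooth space, let $F_x$ be the norming functional of $x$. A uniformly smooth space has *property $(\Gamma)$* if there is $\gamma>0$ such that $\|x+y\|\ge\|x\|+\gamma F_{x+y}(y)$ whenever $F_x(y)=0$. In such a space, the weak dual greedy algorithm with any constant weakness parameter converges for every dictionary and every initial vector; see [6] and [21, Theorem 2.3].

**Corollary 3.1.** *Every UMD space has equivalent norms, arbitrarily close to the given one, for which:*

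*(i) some positive power of the Bregman distance is equivalent, up to constant factors, to a metric;*

*(ii) property $(\Gamma)$ holds, and so the weak dual greedy algorithm with a constant weakness parameter converges for every dictionary.*

*Proof.* Use the norm of Theorem 3.1. By Lemma 2.1(iii), $\Delta(x,y)+\Delta(y,x)$ is a quasi-metric comparable to $\Delta$. Some positive power of every quasi-metric is equivalent to a metric [14], which gives (i).

If $F_x(y)=0$, then

$$\langle J(x+y),y\rangle=\Delta(x+y,x)+\Delta(x,x+y)\le(1+K)\big(g(x+y)-g(x)\big).$$

The right side is at most $(1+K)\|x+y\|^{p-1}(\|x+y\|-\|x\|)$. This is $(\Gamma)$ with $\gamma=1/(1+K)$. □

The UMD property is not necessary for $(\Gamma)$. Bourgain's superreflexive lattice [3] is not UMD, while the lattice theorem of [7] applies to it after a standard renorming. Lemma 3.1 also gives an exact criterion for quasi-symmetric renorming. For a finite measurable partition $\mathcal P$ of $[0,1]$, let $\mathbb E_{\mathcal P}$ be the corresponding conditional expectation.

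**Theorem 3.2.** *A Banach space $E$ has an equivalent quasi-symmetric norm if and only if there are $\delta\in(0,1]$ and $B\ge1$ such that every finite product of operators $(1+\delta)\mathbb E_{\mathcal P}-\delta I$, with arbitrary finite partitions, has norm at most $B$ on $L^p([0,1];E)$.*

*Proof.* For a quasi-symmetric norm, apply Lemma 2.2(b) on each cell of $\mathcal P$. This shows that each factor is a contraction on simple functions, and hence on $L^p([0,1];E)$. The products are therefore uniformly bounded for any equivalent norm.

Conversely, suppose that the products are bounded by $B$. The operator $\mathbb E_{\mathcal P}$ is a convex combination of $I$ and $(1+\delta)\mathbb E_{\mathcal P}-\delta I$. So the same bound holds when factors $\mathbb E_{\mathcal P}$ are also allowed.

Consider the moves $(\operatorname{law}(m+\xi),\operatorname{law}(m+s\xi),0)$, where $\xi$ is simple with mean zero and $s\in\{0,-\delta\}$. Let (3.1) be one step of a chain of probability measures, and let $F$ be a simple function with law $\nu_{k-1}$. Choose a set $A\subset[0,1]$ on which $F$ has distribution $a_k\pi_k$. Let $\mathcal P$ consist of $A$ and the level sets of $F$ outside $A$. Then $\mathbb E_{\mathcal P}F+s(F-\mathbb E_{\mathcal P}F)$ has law $\nu_k$.

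Every such chain is thus realized by one of our products, so $M(\nu_N)\le B^pM(\nu_0)$. Lemma 3.1 gives a function $G$. The moves with $s=0$ make $G^{1/p}$ a norm, and those with $s=-\delta$ give Lemma 2.2(b). □

## 4. THE ALGORITHM

We now return to the problem of [16]. The iterates may leave $C$, so the bifunction is defined on all of $E\times E$.

**Assumption 4.1.** The norm of $E$ is $K$-quasi-symmetric, and $C\subset E$ is nonempty, closed and convex. The bifunction $f:E\times E\to\mathbb R$ and the mappings $D_1,\dots,D_m:E\to E$ satisfy the following conditions.

(A1) For $x,y\in C$, $f(x,x)=0$, and $f(x,y)\ge0$ implies $f(y,x)\le0$.

(A2) There are $c_1,c_2>0$ such that, for all $x,y,z\in E$,

$$f(x,z)-f(x,y)-f(y,z)\le c_1\Delta(y,x)+c_2\Delta(y,z).$$

(A3) For each $x\in E$, $f(x,\cdot)$ is convex and continuous.

(A4) For each $y\in C$, $f(\cdot,y)$ is weakly sequentially upper semicontinuous on $C$.

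(A5) Each $D_j$ is Bregman quasi-nonexpansive: $\Delta(z,D_jx)\le\Delta(z,x)$ for all $x\in E$ and all $z$ in its fixed point set $F(D_j)$. Moreover, $x_n\rightharpoonup x$ and $x_n-D_jx_n\to0$ imply $x\in F(D_j)$.

(A6) The set $\Omega=\mathrm{EP}(f)\cap\bigcap_jF(D_j)$ is nonempty.

Put $D_0=I$. The parameters satisfy:

(C1) $\gamma_n\in(0,1)$, $\gamma_n\to0$ and $\sum\gamma_n=\infty$.

(C2) $\eta_{n,j}\ge\eta>0$ for $0\le j\le m$, and $\sum_{j=0}^m\eta_{n,j}=1$.

**Algorithm 4.1.**

**Initialization.** Take $x_0,x_1,u\in E$, $\rho_1>0$, $\mu\in(0,1)$ and $\theta\ge0$. For $n\ge1$, perform the following steps.

**Step 1.** Put $w_n=J^{-1}\big(Jx_n+\theta(Jx_n-Jx_{n-1})\big)$.

**Step 2.** Find

$$y_n=\arg\min_{y\in C}\{\rho_nf(w_n,y)+\Delta(y,w_n)\}.$$

Take a subgradient $\varphi_n$ of $f(w_n,\cdot)$ at $y_n$ such that $C$ is contained in

$$H_n=\{y\in E:\langle Jw_n-\rho_n\varphi_n-Jy_n,\,y-y_n\rangle\le0\}.$$

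**Step 3.** Find

$$v_n=\arg\min_{y\in H_n}\{\rho_nf(y_n,y)+\Delta(y,w_n)\}.$$

**Step 4.** Put

$$z_n=J^{-1}\Big(\sum_{j=0}^m\eta_{n,j}JD_jv_n\Big),\qquad x_{n+1}=J^{-1}\big(\gamma_nJu+(1-\gamma_n)Jz_n\big).$$

**Step 5.** Let $\chi_n=f(w_n,v_n)-f(w_n,y_n)-f(y_n,v_n)$. If $\chi_n\le0$, put $\rho_{n+1}=\rho_n$. Otherwise put

$$\rho_{n+1}=\min\Big\{\rho_n,\ \frac{\mu(\Delta(y_n,w_n)+\Delta(v_n,y_n))}{\chi_n}\Big\}.$$

**Remark 4.1.** Steps 2–5 are taken from [16]. Step 1 extrapolates forward with a fixed parameter and uses no rule involving $\|x_n-x_{n-1}\|$. The two minimization problems have unique solutions, since their objectives are continuous, strictly convex and coercive and $E$ is reflexive. The optimality condition in Step 2 provides $\varphi_n$.

## 5. CONVERGENCE ANALYSIS

We begin with a Bregman version of the energy of Alvarez and Attouch [1]. Suppose that the norm is $K$-quasi-symmetric, and let $R,L$ be as in Lemma 2.1. For $\sigma\in(0,1]$, put

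$$\kappa=\frac\sigma{2L^2},\qquad\theta_0=\frac{\kappa}{2(1+R+L^2R)}. \tag{5.1}$$

For fixed $z\in E$ and $\theta\in[0,\theta_0]$, define

$$\Phi(x,x^-)=\Delta(z,x)-\theta\Delta(z,x^-)+\kappa\Delta(x,x^-).$$

**Lemma 5.1.** *Let $x,x^-\in E$, $e=\Delta(x,x^-)$ and $Jw=Jx+\theta(Jx-Jx^-)$. Then*

$$\tfrac12\Delta(z,x)\le\Phi(x,x^-)\le\Delta(z,x)+e,\qquad\Delta(x,w)\le R\theta e\le e. \tag{5.2}$$

*If $v\in E$ and $r\ge\Delta(v,w)$ satisfy $\Delta(z,v)\le\Delta(z,w)-\sigma r$, then $\Delta(v,x)\le L(r+e)$ and*

$$\Delta(z,v)-\theta\Delta(z,x)+\kappa L\Delta(v,x)\le\Phi(x,x^-)-\tfrac\kappa2(r+e). \tag{5.3}$$

*Proof.* We have $\theta\Delta(z,x^-)\le\theta L(\Delta(z,x)+e)$ and $\theta L\le\kappa/2\le1/2$. This gives the bounds for $\Phi$. By (2.2) and Lemma 2.1(ii) in $E^*$,

$$\Delta(x,w)=\Delta^*(Jw,Jx)\le R\theta\,\Delta^*(Jx^-,Jx)=R\theta e.$$

Hence $\Delta(v,x)\le L(r+R\theta e)$. Two applications of (2.1) give

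$$\Delta(z,w)=(1+\theta)\Delta(z,x)-\theta\Delta(z,x^-)+\theta e+\Delta(x,w).$$

The left side of (5.3) is therefore at most

$$\Phi(x,x^-)-(\sigma-\kappa L^2)r-\big(\kappa-\theta(1+R+\kappa L^2R)\big)e.$$

By (5.1), both coefficients are at least $\kappa/2$. □

The next theorem shows that quasi-symmetry cannot be dispensed with. Consider the iteration

$$x_{n+1}=\Pi_{C_n}w_n,\qquad Jw_n=Jx_n+\theta(Jx_n-Jx_{n-1}). \tag{5.4}$$

**Theorem 5.1.** *Let $E$ be uniformly convex and uniformly smooth.*

*(i) If the norm is $K$-quasi-symmetric, there is $\theta_0>0$, depending only on $K$, such that the sequence (5.4) is bounded whenever $0\le\theta\le\theta_0$ and the closed convex sets $C_n$ have a common point.*

*(ii) If the norm is not quasi-symmetric, then for every $\theta\in(0,1)$ and every $x_0=x_1\ne0$ there are closed linear subspaces $C_n$, each of codimension at most one, for which the sequence (5.4) is unbounded.*

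*Proof.* (i) Take $z\in\bigcap C_n$. By (2.1) and (2.3), Lemma 5.1 applies with $\sigma=1$, $v=x_{n+1}$ and $r=\Delta(x_{n+1},w_n)$. Thus $\Phi(x_n,x_{n-1})$ is nonincreasing, and (5.2) gives boundedness.

(ii) We work in $E^*$. By (2.2), its norm is not quasi-symmetric, so in particular its dimension is at least two. For $e\in E^*\setminus\{0\}$, let $Q_e\zeta$ be the point of least norm on the line $\zeta+\mathbb Re$. It is the unique point $\zeta'$ of that line with $\langle e,J^{-1}\zeta'\rangle=0$. The map $Q_e$ is continuous and homogeneous, and (2.3) gives $J\Pi_{\ker e}=Q_eJ$. Put

$$\delta=\frac\theta{1-\theta},\qquad T_e=(1+\delta)Q_e-\delta I.$$

*Step 1. One of the maps $T_e$ expands on a cone.* Property (d) of Lemma 2.2 fails for $\min\{\delta,1\}$. Hence there are nonzero $b,e\in E^*$ with $Q_eb=b$ and $\|b-\min\{\delta,1\}e\|>\|b+e\|$. The function $t\mapsto\|b-te\|$ is nondecreasing for $t\ge0$. So $a=b+e$ is nonzero and satisfies

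$$\|T_ea\|=\|b-\delta e\|>\|a\|.$$

By continuity and homogeneity, there are $\lambda>1$ and an open cone $U\ni a$ such that $\|T_e\zeta\|\ge\lambda\|\zeta\|$ on $U$.

*Step 2. Any nonzero vector can be moved into $U$ with little loss of norm.* We use the familiar device of rotating a vector by many nearby projections; see, e.g., [11]. Fix a plane containing the given vector and $a$, and a Euclidean angle in that plane.

For a unit vector $\zeta$ in the plane, let $\zeta'$ be the unit vector obtained by turning its direction through a small angle $h>0$. Choose $e'\ne0$ in the plane with $\langle e',J^{-1}\zeta'\rangle=0$. Then $Q_{e'}\zeta=\langle\zeta,J^{-1}\zeta'\rangle\zeta'$, and

$$0\le1-\langle\zeta,J^{-1}\zeta'\rangle\le\langle\zeta-\zeta',J^{-1}\zeta-J^{-1}\zeta'\rangle=o(h)$$

uniformly in $\zeta$. The point $T_{e'}\zeta$ lies beyond $Q_{e'}\zeta$ on the line $\zeta+\mathbb Re'$, at distance $O(h)$ from $\zeta$. Its norm is therefore at least $1-o(h)$, and its direction has advanced by an angle between $h$ and $O(h)$.

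For small $h$, at most $\lceil2\pi/h\rceil$ such steps bring the given vector into $U$. They multiply its norm by at least $(1-o(h))^{\lceil2\pi/h\rceil}$, which exceeds $\lambda^{-1/2}$ when $h$ is small enough.

Alternating Steps 1 and 2, we see that for each $\zeta\ne0$ there is a finite composition $T$ of maps of the form $T_e$ with $\|T\zeta\|>2\|\zeta\|$.

*Step 3. The iteration (5.4) imitates these compositions.* Put

$$\zeta_n=Jx_n+\delta(Jx_n-Jx_{n-1}).$$

Since $\theta(1+\delta)=\delta$, a step with $C_n=E$ leaves $\zeta_n$ unchanged and multiplies $Jx_n-Jx_{n-1}$ by $\theta$. After enough such steps, both $Jx_n$ and $Jw_n$ are as close to $\zeta_n$ as we wish. A step with $C_n=\ker e$ then produces

$$\zeta_{n+1}=(1+\delta)Q_eJw_n-\delta Jx_n,$$

which is as close to $T_e\zeta_n$ as we wish. By continuity, any finite composition can be approximated in this way.

We can therefore double $\|\zeta_n\|$ infinitely often, starting from $\zeta_1=Jx_1\ne0$. Hence $\{x_n\}$ is unbounded. □

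We turn to Algorithm 4.1. From now on, let

$$\sigma=\frac{\min\{\eta,(1-\mu)/2\}}{L^2},\qquad r_n=L^2\Big(\Delta(y_n,w_n)+\Delta(v_n,y_n)+\sum_{j=0}^m\Delta(z_n,D_jv_n)\Big).$$

**Lemma 5.2.** *Under Assumption 4.1 and (C2), the set $\Omega$ is closed and convex, and $\rho_n$ decreases to a positive limit. For all large $n$ and all $z\in\Omega$,*

$$\Delta(z_n,w_n)\le r_n,\qquad\Delta(z,z_n)\le\Delta(z,w_n)-\sigma r_n. \tag{5.5}$$

*Proof.* We have $F(D_j)=\bigcap_{x\in E}\{z:\Delta(z,D_jx)\le\Delta(z,x)\}$. One inclusion is (A5), and the other follows by taking $x=z$. Each of these constraints is affine and continuous in $z$.

Similarly, $\mathrm{EP}(f)=\{z\in C:f(y,z)\le0\ \forall y\in C\}$. One inclusion is (A1). For the other, (A1) and (A3) give $f(z+t(y-z),y)\ge0$ for $t\in(0,1)$, and (A4) allows $t\downarrow0$. Thus $\Omega$ is closed and convex.

By (A2) and (1.3),

$$\chi_n\le\max\{c_1,Kc_2\}\big(\Delta(y_n,w_n)+\Delta(v_n,y_n)\big).$$

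Hence $\rho_n\ge\min\{\rho_1,\mu/\max\{c_1,Kc_2\}\}$, and $\rho_n/\rho_{n+1}\to1$.

Let $z\in\Omega$. Then $z\in H_n$ and $f(y_n,z)\le0$. The optimality of $v_n$ and the inclusion $v_n\in H_n$ give, respectively,

$$\langle Jw_n-Jv_n,z-v_n\rangle\le-\rho_nf(y_n,v_n),$$

$$\langle Jw_n-Jy_n,v_n-y_n\rangle\le\rho_n\big(f(w_n,v_n)-f(w_n,y_n)\big).$$

Adding these inequalities and using (2.1) and Step 5, we obtain

$$\Delta(z,v_n)\le\Delta(z,w_n)-\Big(1-\frac{\mu\rho_n}{\rho_{n+1}}\Big)\big(\Delta(y_n,w_n)+\Delta(v_n,y_n)\big).$$

Also, by (2.1), Step 4, (A5) and (C2),

$$\Delta(z,z_n)=\sum_{j=0}^m\eta_{n,j}\big(\Delta(z,D_jv_n)-\Delta(z_n,D_jv_n)\big)\le\Delta(z,v_n)-\eta\sum_{j=0}^m\Delta(z_n,D_jv_n).$$

This proves the second inequality in (5.5). The first follows from two applications of Lemma 2.1(iii). □

**Theorem 5.2.** *Suppose that Assumption 4.1, (C1) and (C2) hold. Let $\theta_0>0$ be given by (5.1), so that it depends only on $K$, $\mu$ and $\eta$. For every $\theta\in[0,\theta_0]$, the sequence $\{x_n\}$ of Algorithm 4.1 converges strongly to $\Pi_\Omega u$.*

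*Proof.* Let $z=\Pi_\Omega u$, $\Phi_n=\Phi(x_n,x_{n-1})$ and $e_n=\Delta(x_n,x_{n-1})$. The function $V(\zeta)=\Delta(z,J^{-1}\zeta)$ is convex, has gradient $J^{-1}\zeta-z$, and vanishes at $Jz$. Convexity gives

$$V(Jx_{n+1})\le(1-\gamma_n)V(Jz_n)+\gamma_nV(Ju).$$

Comparing $Jx_{n+1}$ with $\gamma_nJz+(1-\gamma_n)Jz_n$ gives the same bound with $V(Ju)$ replaced by $\langle Ju-Jz,x_{n+1}-z\rangle$. Thus

$$\Delta(z,x_{n+1})\le(1-\gamma_n)\Delta(z,z_n)+\gamma_n\min\{\Delta(z,u),\langle Ju-Jz,x_{n+1}-z\rangle\}. \tag{5.6}$$

By Lemma 2.1(i) in $E^*$ and Lemma 2.1(iii),

$$\Delta(z_n,x_{n+1})\le\gamma_n^{1+1/K}\Delta(z_n,u)\le L\gamma_n^{1+1/K}\big(\Delta(z,z_n)+\Delta(z,u)\big). \tag{5.7}$$

Also $e_{n+1}\le L(\Delta(z_n,x_{n+1})+\Delta(z_n,x_n))$. Combine these estimates with (5.3), which applies to $v=z_n$ by (5.5). Since $\kappa L^2\le\frac12$, we get, for large $n$,

$$\Phi_{n+1}\le\Phi_n-\tfrac\kappa2(r_n+e_n)-\tfrac{\gamma_n}2\Delta(z,z_n)+\gamma_nb_n,$$

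where

$$b_n=\min\{\Delta(z,u),\langle Ju-Jz,x_{n+1}-z\rangle\}+\gamma_n^{1/K}\Delta(z,u).$$

Lemmas 5.1 and 2.1(iii) also give $\Phi_n\le2L^2(\Delta(z,z_n)+r_n+e_n)$. Since $\gamma_n\le\kappa/2$ for large $n$, it follows that

$$\Phi_{n+1}\le\Big(1-\frac{\gamma_n}{4L^2}\Big)\Phi_n-\frac\kappa4(r_n+e_n)+\gamma_nb_n. \tag{5.8}$$

As $b_n\le2\Delta(z,u)$, the sequence $\{\Phi_n\}$ is bounded. By (5.2), so is $\{x_n\}$.

Consider a subsequence with $\liminf_k(\Phi_{n_k+1}-\Phi_{n_k})\ge0$. By (5.8), $r_{n_k}+e_{n_k}\to0$. By (5.2), (5.7) and Lemma 2.1, the points

$$x_n,\ w_n,\ y_n,\ v_n,\ D_jv_n,\ z_n,\ x_{n+1}$$

are bounded along this subsequence, and their mutual distances tend to zero in norm.

Let $\hat x$ be a weak cluster point of $\{x_{n_k+1}\}$, and pass to a further subsequence converging weakly to it. Then $\hat x\in C$, and (A5) gives $\hat x\in\bigcap_jF(D_j)$.

Fix $y\in C$ and $t\in(0,1)$, and put $y_n^t=y_n+t(y-y_n)$. By the optimality of $y_n$, (A1)–(A3) and Lemma 2.1(i),

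$$\begin{aligned}
\frac t{\rho_n}\langle Jw_n-Jy_n,y-y_n\rangle&\le f(w_n,y_n^t)-f(w_n,y_n)\\
&\le tf(y_n,y)+c_1\Delta(y_n,w_n)+c_2Kt^{1+1/K}\Delta(y,y_n).
\end{aligned}$$

Divide by $t$, pass to the limit along the subsequence, and then let $t\downarrow0$. This gives $\liminf f(y_n,y)\ge0$ along the subsequence. By (A4), $f(\hat x,y)\ge0$. Hence $\hat x\in\Omega$.

By (2.3), $\langle Ju-Jz,\hat x-z\rangle\le0$ for every such $\hat x$. Therefore $\limsup_kb_{n_k}\le0$. Lemma 2.5, applied to (5.8), gives $\Phi_n\to0$, and (5.2) gives $x_n\to z$. □

## 6. EXAMPLES

**Example 6.1.** On $\mathbb R^2$, let $x^+$ and $x^-$ be the coordinatewise positive and negative parts of $x$, and put

$$\|x\|^2=\|x\|_{\ell^2}^2+\|x^+\|_{\ell^{3/2}}^2+\|x^-\|_{\ell^{3/2}}^2.$$

The right side is even and is a sum of squares of nonnegative sublinear functions, so it defines a norm. It is continuously differentiable and strongly convex. Hence the norm is uniformly smooth and $2$-uniformly convex.

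For $x=(1,0)$ and $d=(0,-t)$ with $t>0$, we have $\langle Jx,d\rangle=0$ and

$$\|x+d\|^2=2+2t^2,\qquad\|x-\delta d\|^2\ge2+(\delta t)^{3/2}.$$

Letting $t\downarrow0$ shows that Lemma 2.2(d) fails for every $\delta$. By Theorem 5.1, every constant $\theta\in(0,1)$ admits unbounded sequences (5.4) in this plane. By Theorem 3.1, an arbitrarily small change of the norm restores boundedness for all sufficiently small $\theta$.

**Example 6.2.** Let $E$ be any UMD space, and let $A:E\rightrightarrows E^*$ be maximal monotone with $A^{-1}0\ne\emptyset$. These hypotheses are unaffected by renorming. Equip $E$ with the norm of Theorem 3.1, and take $f=0$, $C=E$, $m=1$ and $D_1=(J+A)^{-1}J$.

Since $Jx-JD_1x\in AD_1x$, monotonicity and (2.1) give the first part of (A5). The second part follows from the uniform continuity of $J$ on bounded sets and the weak-to-norm sequential closedness of the graph of $A$. Theorem 5.2 therefore gives a relaxed Halpern proximal point method with constant positive inertia that converges strongly to a zero of $A$.

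**Example 6.3.** Let $E$ be a $2$-uniformly convex UMD space. Suppose that $\mathrm{EP}(f)\neq\emptyset$ and that $f$ satisfies (A1), (A3), (A4) and the ordinary Lipschitz-type condition

$$f(x,z)-f(x,y)-f(y,z)\le c\,(\|x-y\|^2+\|y-z\|^2),\quad\forall\,x,y,z\in E.$$

The norm given by Theorem 3.1 with $p=2$ is $2$-uniformly convex, so $\Delta_\circ(x,y)\ge c'\|x-y\|^2$ for some $c'>0$. Thus (A2) holds for the new norm, and Theorem 5.2 applies with $D_j=I$.

## 7. CONCLUSION

Every UMD space has equivalent norms, arbitrarily close to the given one, whose Bregman distance is symmetric and satisfies the triangle inequality up to constant factors. These norms come from a contractive form of the martingale transform inequality, which characterizes UMD spaces. Among uniformly convex and uniformly smooth norms, quasi-symmetry is exactly what keeps inertial Bregman projections bounded for some constant positive parameter. Under Assumption 4.1, it also gives strong convergence of the Halpern subgradient extragradient scheme with small constant inertia.

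The new norm is obtained by compactness and is not given by a formula. In Theorem 5.2, conditions (A2) and (A5) and the limit $\Pi_\Omega u$ refer to the quasi-symmetric norm. The constants have not been optimized, and we make no claim that inertia improves the rate of convergence.
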